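# Reverse Experience Replay by Gaussian Comparison: A Short Proof that Q-Rex Learns Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Rex is Q-learning with a target network and reverse experience replay. Agarwal et al. (2022) showed that it learns the optimal Q-function from one off-policy trajectory whenever the linear features have zero inherent Bellman error. We give a short proof of their theorem. The main step compares the accumulated noise, in convex order, with one fixed Gaussian vector. Under reverse replay it suffices to check this comparison for a single update, where it follows from Jensen's inequality. The proof uses no supermartingale, no expansion of matrix products and no separate bound on the iterates. It also sharpens the entropy integral in the original bound to a Gaussian width. Finally, we settle a constant in the exponent of the bias term: the printed exponent is valid if one constant may depend logarithmically on the mixing parameters, and false if all constants must be universal.

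## 1 Introduction

With linear function approximation and off-policy data, Q-learning can diverge (Baird, 1995). In practice it is stabilized by online target learning (OTL), which freezes the regression target for long stretches, and by experience replay (Mnih et al., 2015). Agarwal et al. (2022) combined OTL with *reverse* experience replay (RER) in an algorithm called Q-Rex. Their main result, Theorem 1 of their paper, is a high-probability sup-norm guarantee for MDPs with zero inherent Bellman error under linear approximation (ZIBEL MDPs). This class includes all linear MDPs.

While the target is frozen, Q-Rex performs linear regression on Markovian data. The difficulty is that each noise term is then multiplied by a long product of random matrices built from the same trajectory. The original proof unrolls these products and controls each direction with an exponential supermartingale on two nested filtrations. It then chains over directions.

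We avoid unrolling. If the error before an update is a suitable isotropic Gaussian, then the error after it is dominated in convex order by the *same* Gaussian. This comparison comes from the work of Alweiss, Liu and Sawhney (2021) on discrepancy, where the update directions are fixed in advance. Our observation is that reverse replay supplies the conditioning needed to iterate it when the directions come from a Markov chain.

We keep the outline of Agarwal et al.: make the buffers independent, separate bias from variance, and use the Bellman contraction. Table 1 shows what changes within it. The only results we import for the proof are two textbook inequalities about a standard Gaussian vector.

| Step | Agarwal et al. (2022) | This work |
|---|---|---|
| Variance | Nested supermartingale and chaining (Theorem 4, Lemma 15, Corollary 1) | One convexity inequality, iterated |
| Bias | Matrix product estimate imported from Jain et al. (2021) (Lemma 14) | A telescoping sum of squares |
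| Size of iterates | Separate induction (Lemma 10) | No separate step |
| Dependence between buffers | Imported coupling (Lemma 16) | Triangle inequality for total variation |

*Table 1: The two proofs. Numbers in the middle column refer to the arXiv version.*

**Organization.** Sections 2 and 3 recall the setting and the algorithm. Section 4 states the results and Section 5 explains the argument. Appendices A–F contain the proof. Appendix G treats the endpoint value of the exponent.

### 1.1 Related Works

**Reverse Experience Replay.** RER was proposed by Rotinov (2019) and analyzed for linear system identification by Jain et al. (2021). The closest later work on Q-Rex that we know is by Jiang, Li and Xue (2024). They revisit the bias estimate by counting terms in the expanded matrix product, with the aim of allowing larger steps. They retain the original variance bound and proof structure.

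**Online Target Learning.** Target networks have also been analyzed with truncation (Chen, Clarke and Maguluri, 2023), with second-order updates (Zanette and Wainwright, 2022), and with varying update periods in the tabular case (Wille et al., 2026). These results concern other algorithms.

**Techniques.** Our one-step comparison is essentially Lemmas 2.6 and 2.9 of Alweiss, Liu and Sawhney (2021), and we reprove it. The rank-one matrix inequality behind it also appears inside Lemma 15 of Agarwal et al. Our bias estimate is the classical persistent excitation argument of adaptive control (see Anderson and Johnson, 1982). Passing to independent blocks is standard (Yu, 1994). We borrow the comparison with noiseless value iteration from the analysis of tabular data reuse in Agarwal et al.

## 2 Problem Setting

**Markov Decision Process.** Consider an MDP with state space $\mathcal S$, action space $\mathcal A$, transition kernel $P$, mean reward $R$ and discount factor $\gamma$. The spaces are compact subsets of Euclidean space, and suprema over actions are taken to be measurable. The Bellman operator
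$$\mathcal TQ(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\sup_{a'}Q(s',a')$$
is a $\gamma$-contraction in sup norm. Its fixed point is the optimal Q-function $Q^*$.

We observe one trajectory of a fixed randomized policy $\pi$, started from an arbitrary distribution. Given the history up to $(s_t,a_t)$, the pair $(r_t,s_{t+1})$ is drawn from a fixed kernel depending only on $(s_t,a_t)$. Here $r_t\in[0,1]$ has mean $R(s_t,a_t)$, and $s_{t+1}\sim P(\cdot|s_t,a_t)$. Then $a_{t+1}\sim\pi(s_{t+1})$. Let $P^\pi$ be the resulting kernel on $\mathcal S\times\mathcal A$.

**Linear Function Approximation.** Given measurable features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with range $\Phi$, put
$$Q_w(s,a)=\langle\phi(s,a),w\rangle,\qquad \|w\|_\phi=\|Q_w\|_\infty .$$
We write $\|\cdot\|$ for the Euclidean norm.

### 2.1 Assumptions

These are the assumptions of Agarwal et al.

**Assumption 1.** We have $\|\phi(s,a)\|\le1$, and $\inf_{w'}\|Q_{w'}-\mathcal TQ_w\|_\infty=0$ for every $w$.

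**Assumption 2.** The set $\Phi$ is compact and spans $\mathbb R^d$.

**Assumption 3.** The kernel $P^\pi$ has a stationary law $\mu$, and for all $t\in\mathbb N$,
$$\sup_x\mathsf{TV}\big((P^\pi)^t(x,\cdot),\mu\big)\le C_{\sf mix}e^{-t/\tau_{\sf mix}}.$$

**Assumption 4.** The matrix $\Sigma:=\mathbb E_\mu\,\phi\phi^\top$ satisfies $\Sigma\succeq I/\kappa$. In particular, $\kappa\ge1$.

As in their paper, $\gamma\in(1/2,1)$ and $\delta\in(0,1/2)$. We use the usual normalization $C_{\sf mix},\tau_{\sf mix}\ge1$. The letter $C$ denotes a universal constant that may change between lines.

**Definition 1.** Let $\mathcal N(\Phi,r)$ be the Euclidean covering number and let $g\sim N(0,I_d)$. The entropy integral and the Gaussian width of the features are
$$C_\Phi=\int_0^\infty\sqrt{\log\mathcal N(\Phi,r)}\,dr,\qquad W=\mathbb E\|g\|_\phi .$$

## 3 The Q-Rex Algorithm

Cut the trajectory into $KN$ consecutive segments of length $B+u$. The first $B$ transitions $(s,a,r,s')$ of a segment form a *buffer*, and the other $u$ are discarded.

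> **Algorithm 1** (Q-Rex with Option I; Agarwal et al., 2022). Set $w_0=0$. For $k=0,\dots,K-1$:
>
> 1. Set $x\leftarrow w_k$.
> 2. Take the next $N$ buffers in order. Go through each one from its last transition to its first, updating
> $$x\leftarrow x+\eta\Big[r+\gamma\sup_{a'}Q_{w_k}(s',a')-Q_x(s,a)\Big]\phi(s,a).$$
> 3. Set $w_{k+1}\leftarrow x$.
>
> Return $Q_{w_K}$.

The original paper denotes this output by $Q_1^{K+1,1}$.

## 4 Main Results

| | $K$ | $N$ | $u$ | $B$ | $\eta$ |
|---|---|---|---|---|---|
| Constraints | $\ge1$ | $>\frac{C_3\kappa}{\eta B}\log\frac{K\kappa}{\delta(1-\gamma)}$ | $\ge C_1\tau_{\sf mix}\log\frac{C_{\sf mix}KN}{\delta}$ | $10u$ | $<C_2\min\big(\frac{(1-\gamma)^2}{C_\Phi^2+\log(K/\delta)},\frac1B\big)$ |
| Choice for error $\epsilon$ | $\frac{\beta_1}{1-\gamma}$ | $\kappa\beta_2\max\big(\frac{C_\Phi^2+\beta_2}{\epsilon^2(1-\gamma)^4\tau_{\sf mix}},1\big)$ | $\tau_{\sf mix}\log\frac{C_{\sf mix}KN}{\delta}$ | $10u$ | $\min\big(\frac{(1-\gamma)^4\epsilon^2}{C_\Phi^2+\beta_3},\frac1B\big)$ |

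*Table 2: The parameters of Agarwal et al., with $C_{\sf mix}$ made explicit in the second row. Here $\beta_1=\log\frac1{(1-\gamma)\min(\epsilon,1)}$, $\beta_3=\beta_1+\log\frac1\delta$ and $\beta_2=\beta_3+\log\kappa$.*

**Theorem 1 (ZIBEL/Linear MDP).** *Let Assumptions 1–4 hold and fix $\alpha\in[1/2,1]$. There are constants $C_1,\dots,C_5>0$ such that, under the constraints in Table 2, with probability at least $1-\delta$,*
$$\|Q_{w_K}-Q^*\|_\infty\le\frac{\gamma^K}{1-\gamma}+C_4\sqrt{\frac{K\kappa}{\delta(1-\gamma)^4}}\,e^{-\alpha\eta NB/\kappa}+C_5\sqrt{\frac{\eta\,[C_\Phi^2+\log(K/\delta)]}{(1-\gamma)^4}}.\tag{1}$$
*For $\alpha<1$ the constants are universal, except that $C_2$ depends on $\alpha$. For $\alpha=1$ they are universal, except that $C_3=8(1+\log(C_{\sf mix}\tau_{\sf mix}))$.*

*For $\epsilon\in(0,\frac1{1-\gamma}]$, the second row of Table 2, up to universal factors, gives $\|Q_{w_K}-Q^*\|_\infty<\epsilon$ with probability at least $1-\delta$. The number of samples is*
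$$\tilde O\left(\kappa\max\left(\frac{C_\Phi^2+1}{(1-\gamma)^5\epsilon^2},\frac{\tau_{\sf mix}}{1-\gamma}\right)\right).$$

The case $\alpha=1$ is the inequality printed by Agarwal et al., whose theorem does not specify what the constants may depend on. Some dependence on the instance is necessary in that case.

**Theorem 2.** *With $\alpha=1$, no universal choice of $C_1,\dots,C_5$ makes (1) valid. This is so even for two-state tabular MDPs.*

**Remarks:**

1. Lemma 8 of Agarwal et al. bounds a second moment by $e^{-\eta NB/\kappa}$ and keeps that exponent after taking a square root. Their argument therefore gives $\alpha=1/2$, which is enough for their sample complexity. Appendices A–F recover that conclusion and extend it to every $\alpha<1$. Appendix G is needed only for $\alpha=1$.
2. The proof allows $C_\Phi$ to be replaced throughout by $W\le C(C_\Phi+1)$. That form of the theorem requires no chaining, and the bounds $W\le\sqrt d$ and $W\le\sqrt{2\log(2|\Phi|)}$ are elementary.
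3. The proof of (1) does not use the relation $B=10u$.

## 5 Overview of the Analysis

The gaps let us treat the buffers as independent. In an outer loop with target $w$, the difference between the current iterate and the exact Bellman update of $w$ evolves by random affine maps
$$F_t(x)=(I-\eta\phi_t\phi_t^\top)x+\eta\xi_t\phi_t,\qquad t=1,\dots,n:=NB,$$
where $|\xi_t|\le\sigma:=1+2\|w\|_\phi$. There are three steps.

(1) **Variance.** Let $G\sim N(0,\frac\pi2\eta\sigma^2I)$. The contraction along $\phi_t$ removes enough variance from $G$ to make room for the noise, so $F_t(G)$ is dominated by $G$ in convex order. Under reverse replay, $\xi_t$ is centered even given the *later* maps $F_{t+1},\dots,F_n$. For convex $f$, we can thus delete the maps from $\mathbb Ef(F_n\circ\dots\circ F_1(G))$ one at a time, innermost first, without decreasing the expectation. What remains is $\mathbb Ef(G)$.

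(2) **Bias.** Without noise, each update reduces the squared norm by about $2\eta$ times the square of a component. Summing over a buffer gives a mean-square contraction.

(3) **Outer loop.** Both errors are small multiples of $\sigma$. The Bellman contraction absorbs the part proportional to $\|w\|_\phi$, and one scalar recursion finishes the proof.

## 6 Discussion

The replay order enters the proof once, in equation (3). The Gaussian comparison therefore applies to any least-squares recursion with bounded noise satisfying that identity, and it controls the noise in every norm. It uses the range of the noise rather than its variance. For this reason we do not treat the separate tabular refinements of Agarwal et al. (their Theorems 2 and 3), which rely on variance estimates.

---

## A Basic Structural Facts

The functions $Q_w$ form a finite-dimensional, hence closed, space of bounded functions. By Assumptions 1 and 2 there is therefore a unique vector $\mathcal Tw$ with $Q_{\mathcal Tw}=\mathcal TQ_w$. The definition of the Bellman operator gives
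$$\|\mathcal Tw-\mathcal Tw'\|_\phi\le\gamma\|w-w'\|_\phi,\qquad\|\mathcal Tw\|_\phi\le1+\gamma\|w\|_\phi,\qquad\|Q^*\|_\infty\le\tfrac1{1-\gamma}.$$
Since $\|x\|_\phi^2\ge x^\top\Sigma x$, we also have $\|x\|_\phi\le\|x\|\le\sqrt\kappa\,\|x\|_\phi$.

We quote two facts about $g\sim N(0,I_d)$.

- **Gaussian concentration** (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). If $h$ is 1-Lipschitz, then $\mathbb Ee^{\lambda h(g)}\le e^{\lambda\mathbb Eh(g)+\lambda^2/2}$ for all real $\lambda$.
- **Dudley's inequality** (Vershynin, 2018, Theorem 8.1.3). We have $\mathbb E\sup_{x\in\Phi}\langle g,x\rangle\le C\,C_\Phi$.

The second serves only to express our bound in terms of $C_\Phi$. For any $x_0\in\Phi$, the symmetry of $g$ gives
$$W\le\mathbb E|\langle g,x_0\rangle|+2\,\mathbb E\sup_{x\in\Phi}\langle g,x-x_0\rangle\le C(1+C_\Phi).\tag{2}$$

Let $D_1,\dots,D_{KN}$ be the buffers, and let $\nu$ be the law of a buffer started from $\mu$. In the *independent model*, the buffers are independent, $D_1$ keeps its true law, and all others have law $\nu$.

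**Lemma 1.** *If $u\ge2\tau_{\sf mix}\log(C_{\sf mix}KN/\delta)$, then the joint law of the buffers is within total variation distance $\delta/2$ of the independent model.*

*Proof.* Buffer $j$ starts $u$ steps after the last state recorded in buffer $j-1$. By the Markov property and Assumption 3, its law given $D_1,\dots,D_{j-1}$ is within $C_{\sf mix}e^{-u/\tau_{\sf mix}}$ of $\nu$. The same bound therefore holds between consecutive members of the sequence $\mathrm{Law}(D_1,\dots,D_j)\otimes\nu^{\otimes(KN-j)}$, $1\le j\le KN$. The total distance is at most $KNC_{\sf mix}e^{-u/\tau_{\sf mix}}\le\delta^2\le\delta/2$. ∎

## B Bias Variance Decomposition

In Appendices B–D we work in the independent model. Fix an outer loop and condition on all earlier ones, so that its target $w$ is deterministic. Put $\sigma=1+2\|w\|_\phi$ and $n=NB$.

Relabel the transitions of this loop as $(s_t,a_t,r_t,s_t')$, $1\le t\le n$, **in the order in which they are processed**. Define
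$$\phi_t=\phi(s_t,a_t),\qquad\xi_t=r_t+\gamma\sup_{a'}Q_w(s_t',a')-\mathcal TQ_w(s_t,a_t),$$
$$A_t=I-\eta\phi_t\phi_t^\top,\qquad F_t(x)=A_tx+\eta\xi_t\phi_t.$$
We assume $\eta\le1$, so no $A_t$ increases Euclidean norms. Let $\mathcal G_t$ be the sigma algebra generated by $(s_t,a_t)$ and the transitions $t+1,\dots,n$.

**Lemma 2.** *We have $w_{k+1}-\mathcal Tw=b+v$, where $w_{k+1}$ is the output of the loop and*
$$b=A_n\cdots A_1(w-\mathcal Tw),\qquad v=F_n\circ\dots\circ F_1(0).$$
*Moreover $\|w-\mathcal Tw\|_\phi\le\sigma$, $|\xi_t|\le\sigma$, and*
$$\mathbb E[\xi_t\mid\mathcal G_t]=0.\tag{3}$$

*Proof.* Since $\mathcal TQ_w(s_t,a_t)=\langle\phi_t,\mathcal Tw\rangle$, update $t$ maps $x-\mathcal Tw$ to $F_t(x-\mathcal Tw)$. These maps are affine, which gives the decomposition. The two bounds follow from $r_t,R\in[0,1]$ and $|Q_w|\le\|w\|_\phi$.

A transition processed after $t$ lies either in a later buffer, which is independent of the current one, or *earlier in time* in the current buffer. By the Markov property, conditioning on all these transitions does not change the law of $(r_t,s_t')$ given $(s_t,a_t)$. This proves (3). ∎

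## C Bounding the Bias Term

Let $\rho\le1$ be the least nonnegative number such that a buffer with law $\nu$ satisfies $\mathbb E\|A_B\cdots A_1x\|^2\le\rho^2\|x\|^2$ for every fixed $x$. The next lemma is proved in Appendix F.1.

**Lemma 3.** $\rho\le\exp\big(-(1-3\eta B)\,\eta B/\kappa\big)$.

The first buffer of the loop does not increase norms, and the other $N-1$ are independent with law $\nu$. Hence $\mathbb E\|b\|^2\le\rho^{2(N-1)}\kappa\sigma^2$. By Markov's inequality, with probability at least $1-\delta/(4K)$,
$$\|b\|_\phi\le\sigma\zeta_1,\qquad\zeta_1:=\sqrt{4K\kappa/\delta}\;\rho^{N-1}.\tag{4}$$

## D Bounding the Variance Term

The next lemma is the main step. It is proved in Appendix F.2.

**Lemma 4 (Gaussian comparison).** *Let $G=\sigma\sqrt{\pi\eta/2}\;g$. Then $\mathbb Ef(v)\le\mathbb Ef(G)$ for every convex $f:\mathbb R^d\to[0,\infty)$.*

For $\lambda>0$, the function $e^{\lambda\|\cdot\|_\phi}$ is convex, and $\|\cdot\|_\phi$ is 1-Lipschitz. Markov's inequality, Lemma 4 and Gaussian concentration give
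$$\mathbb P\Big(\|v\|_\phi>\sigma\sqrt{\pi\eta/2}\,(W+\lambda)\Big)\le e^{-\lambda(W+\lambda)}\,\mathbb Ee^{\lambda\|g\|_\phi}\le e^{-\lambda^2/2}.$$
Thus, with probability at least $1-\delta/(4K)$,
$$\|v\|_\phi\le\sigma\zeta_2,\qquad\zeta_2:=\sqrt{\pi\eta/2}\,\Big(W+\sqrt{2\log(4K/\delta)}\Big).\tag{5}$$

## E Proof of Theorem 1

**An explicit bound.** Take $C_1=2$ and suppose that $\zeta:=\zeta_1+\zeta_2\le(1-\gamma)/4$. Apply (4) and (5) to each outer loop, take a union bound, and return to the true data by Lemma 1. With probability at least $1-\delta$,
$$\|w_{k+1}-\mathcal Tw_k\|_\phi\le\zeta\,(1+2\|w_k\|_\phi)\qquad\text{for all }0\le k<K.$$
The noiseless iterates $\bar w_k=\mathcal T^k0$ satisfy $\|\bar w_k\|_\phi\le\frac1{1-\gamma}$ and $\|Q_{\bar w_K}-Q^*\|_\infty\le\frac{\gamma^K}{1-\gamma}$. So $\Delta_k=\|w_k-\bar w_k\|_\phi$ satisfies $\Delta_0=0$ and
$$\Delta_{k+1}\le(\gamma+2\zeta)\Delta_k+\frac{3\zeta}{1-\gamma}\le\frac{1+\gamma}2\Delta_k+\frac{3\zeta}{1-\gamma}.$$
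Summing the geometric series gives
$$\|Q_{w_K}-Q^*\|_\infty\le\frac{\gamma^K}{1-\gamma}+\frac{6(\zeta_1+\zeta_2)}{(1-\gamma)^2}.\tag{6}$$
It remains to substitute the parameters.

**Inequality (1) for $\alpha<1$.** Put $\ell=\eta NB/\kappa$ and $\Lambda=\frac{K\kappa}{\delta(1-\gamma)}\ge4$. Take $C_3=8$ and $C_2\le(1-\alpha)/3$. Then $\ell\ge8\log\Lambda$, $\eta B\le1/6$ and $1-3\eta B\ge\alpha$. Lemma 3 gives $\rho^{N-1}\le e^{1/6}e^{-\alpha\ell}$, so
$$\zeta_1\le3\sqrt{K\kappa/\delta}\;e^{-\alpha\ell}\le3\Lambda^{-7/2}\le\frac{1-\gamma}8.$$
By (2),
$$\zeta_2\le C\sqrt{\eta\,[C_\Phi^2+\log(K/\delta)]}.$$
This is at most $(1-\gamma)/8$ once $C_2$ is below a universal constant. Hence (6) applies and gives (1). The case $\alpha=1$ is in Appendix G.1.

**Sample complexity.** Use $\alpha=1/2$. Take
$$K=\lceil3\beta_1/(1-\gamma)\rceil,\qquad u=\lceil2\tau_{\sf mix}\log(C_{\sf mix}KN/\delta)\rceil,\qquad B=10u.$$
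Let $\eta$ and $N$ be $c$ and $c'$ times their entries in the second row of Table 2, with $N$ rounded up.

Since $\beta_1\ge\log2$, the first term of (1) is at most $\epsilon/4$, and $\log(K/\delta)\le4\beta_3$. For a small universal $c$, the third term is at most $\epsilon/4$. The constraint on $\eta$ also holds, because $\epsilon(1-\gamma)\le1$.

Since $B\ge\tau_{\sf mix}$, we have $\ell\ge cc'\beta_2$. Also $\log\Lambda\le5\beta_2$, and the second term of (1) is at most $C_4\,\epsilon\,e^{4\beta_2-\ell/2}$. For a large universal $c'$, the constraint on $N$ holds and this term is at most $\epsilon/4$. The error is thus below $\epsilon$, and the sample count $KN(B+u)$ has the stated order. ∎

## F Proofs of the Bias and Variance Lemmas

### F.1 Proof of Lemma 3

Let $y_0=x$ and $y_i=A_iy_{i-1}=y_{i-1}-\eta p_i\phi_i$, where $p_i=\langle\phi_i,y_{i-1}\rangle$. Write $p=(p_1,\dots,p_B)$. Step $i$ reduces the squared norm by at least $\eta(2-\eta)p_i^2$, so
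$$\|y_B\|^2\le\|x\|^2-\eta(2-\eta)\|p\|^2.$$
Also $|\langle\phi_i,x\rangle-p_i|\le\|x-y_{i-1}\|\le\eta\sqrt B\,\|p\|$. The triangle inequality in $\mathbb R^B$ gives
$$\sum_{i=1}^B\langle\phi_i,x\rangle^2\le(1+\eta B)^2\|p\|^2.$$
By stationarity and Assumption 4, the left side has expectation at least $B\|x\|^2/\kappa$. Therefore
$$\rho^2\le1-\frac{2\eta B}\kappa\cdot\frac{1-\eta/2}{(1+\eta B)^2}\le\exp\Big(-\frac{2\eta B}\kappa(1-3\eta B)\Big).\qquad∎$$

### F.2 Proof of Lemma 4

**One update.** Fix a vector $\phi$ with $\|\phi\|\le1$ and put $A=I-\eta\phi\phi^\top$. Let $\xi$ be centered and independent of $G$, with $|\xi|\le\sigma$. Let $z$ be an independent standard normal variable. For every convex $h\ge0$,
$$\begin{aligned}\mathbb Eh(AG+\eta\xi\phi)&\le\mathbb Eh\big(AG+\eta\sigma\operatorname{sign}(z)\,\phi\big)\\&\le\mathbb Eh\big(AG+\eta\sigma\sqrt{\pi/2}\;z\,\phi\big)\le\mathbb Eh(G).\end{aligned}\tag{7}$$
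The first inequality holds because a convex function on $[-\sigma,\sigma]$ lies below its chord. The second is Jensen's inequality, since $\mathbb E[\sqrt{\pi/2}\,z\mid\operatorname{sign}z]=\operatorname{sign}z$.

For the third, $AG+\eta\sigma\sqrt{\pi/2}\,z\phi$ is a centered Gaussian vector with covariance
$$\tfrac\pi2\eta\sigma^2\big(A^2+\eta\phi\phi^\top\big)=\tfrac\pi2\eta\sigma^2\big(I-\eta(1-\eta\|\phi\|^2)\phi\phi^\top\big)\preceq\tfrac\pi2\eta\sigma^2I.$$
Adding a suitable independent centered Gaussian vector gives it the law of $G$, and Jensen's inequality applies again.

**All updates.** Take $G$ independent of the data. Set $h_t=f\circ F_n\circ\dots\circ F_{t+1}$, with $h_n=f$. Conditionally on $\mathcal G_t$, the vector $\phi_t$ and the convex function $h_t$ are fixed. Under the same conditioning, $\xi_t$ is independent of $G$ and is centered by (3). So (7) gives
$$\mathbb Eh_{t-1}(G)=\mathbb Eh_t(A_tG+\eta\xi_t\phi_t)\le\mathbb Eh_t(G).$$
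Jensen's inequality conditionally on the data now yields
$$\mathbb Ef(v)=\mathbb Eh_0(0)\le\mathbb Eh_0(G)\le\dots\le\mathbb Eh_n(G)=\mathbb Ef(G).\qquad∎$$

## G The Endpoint $\alpha=1$

### G.1 Proof of Theorem 1 for $\alpha=1$

Put $M=C_{\sf mix}\tau_{\sf mix}$. Keep $C_1$ and $C_2$ from the case $\alpha=1/2$, and take $C_3=8(1+\log M)$. Then (6) still holds, $\eta B\le1/6$, and $\ell\ge8\log(\Lambda M)$. It suffices to prove
$$\zeta_1\le C\sqrt{K\kappa/\delta}\;e^{-\ell}+C\sqrt\eta.\tag{8}$$

We first obtain a second bound on $\rho$, useful for long buffers. For a buffer with law $\nu$, let $S_i=\sum_{j\le i}(\phi_j\phi_j^\top-\Sigma)$. Since $\langle\phi_j,\phi_l\rangle^2\in[0,1]$, Assumption 3 gives, for $i\le B$,
$$\mathbb E\|S_i\|_F^2=\sum_{j,l\le i}\big(\mathbb E\langle\phi_j,\phi_l\rangle^2-\operatorname{tr}\Sigma^2\big)\le\sum_{j,l\le i}C_{\sf mix}e^{-|j-l|/\tau_{\sf mix}}\le3MB.$$
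Let $y_i$ be as in Appendix F.1 with $\|x\|=1$, and set $z_i=y_i+\eta S_iy_i$. Direct substitution shows that
$$z_i=(I-\eta\Sigma)z_{i-1}+\eta^2\Sigma S_{i-1}y_{i-1}+\eta S_i(y_i-y_{i-1}).$$
We have $\|y_i\|\le1$, $\|y_i-y_{i-1}\|\le\eta$ and $I/\kappa\preceq\Sigma\preceq I$. Therefore
$$\|y_B\|\le e^{-\eta B/\kappa}+\eta\|S_B\|_F+2\eta^2\sum_{i\le B}\|S_i\|_F.$$
Taking $L^2$ norms,
$$\rho\le e^{-\eta B/\kappa}+\tfrac43\eta\sqrt{3MB}\le\exp\big(-\eta B/\kappa+3\eta\sqrt{MB}\big).$$

Together with Lemma 3, this gives $\rho^{N-1}\le e^{1/6}e^{-(1-\theta)\ell}$, where
$$\theta=3\min\big(\eta B,\ \kappa\sqrt{M/B}\big)\le\tfrac12,\qquad\theta^3\le27\eta\kappa^2M.$$
Considering the cases $\theta\ell\le1$ and $\theta\ell>1$ separately,
$$e^{-(1-\theta)\ell}\le e^{1-\ell}+(\theta\ell)^{3/2}e^{-\ell/2}\le e^{1-\ell}+C\kappa\sqrt{\eta M}\,e^{-\ell/4}.$$
Finally, $e^{-\ell/4}\le(\Lambda M)^{-2}$ implies $\sqrt{K\kappa/\delta}\;\kappa\sqrt M\,e^{-\ell/4}\le1$. This proves (8). ∎

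### G.2 Proof of Theorem 2

Fix any $C_1,\dots,C_5>0$. Take two states, one action, one-hot features, constant reward $1$, and $\gamma=3/4$. The chain starts uniformly. At each step it redraws its state uniformly with probability $1/\tau$ and otherwise stays put. Assumptions 1–4 hold with $\kappa=2$, $C_{\sf mix}=1$ and $\tau_{\sf mix}=\tau$. For $\tau\ge\max(1,1/C_1)$, choose
$$K=1,\quad\delta=\tfrac1{20},\quad u=\lceil C_1\tau\log(20N)\rceil,\quad B=10u,\quad\eta=\frac{C_2}{2B}.$$
With $n=NB$, the product $\eta n=C_2N/2$ does not depend on $\tau$. We take $\tau$ large enough that $\eta\le1/2$.

Let $n_s$ count the updates at state $s$, and put $Z=n_1-n_2$. Then $Q^*\equiv4$ and $Q_{w_1}(s)=1-(1-\eta)^{n_s}$. Since $\gamma/(1-\gamma)=3$, inequality (1) with $\alpha=1$ would imply
$$(1-\eta)^{(n-|Z|)/2}\le102\,C_4\,e^{-\eta n/2}+C\,C_5\sqrt\eta.\tag{9}$$

The redraw times cut the trajectory into $m$ intervals, where $\mathbb Em\le m_N:=1+22C_1N\log(20N)$. Given these times, $Z=\sum_{i\le m}\varepsilon_iL_i$. Here the $\varepsilon_i$ are independent uniform signs and $L_i$ counts the updates from interval $i$, so $\sum_iL_i=n$. Conditionally, therefore, $\mathbb EZ^2\ge n^2/m$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$.

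The Paley–Zygmund inequality states that $\mathbb P(X\ge\mathbb EX/4)\ge\frac9{16}(\mathbb EX)^2/\mathbb EX^2$ for $X\ge0$. Apply it conditionally to $Z^2$, and use $\mathbb P(m\le2m_N)\ge1/2$. This gives
$$\mathbb P\big(|Z|\ge n/\sqrt{8m_N}\big)\ge\tfrac3{32}>\delta.$$
On this event, the bound $1-\eta\ge e^{-\eta-\eta^2}$ shows that the left side of (9) is at least
$$\exp\big(-\eta n/2+q_N-\eta^2n\big),\qquad q_N:=\frac{C_2N}{4\sqrt{8m_N}}.$$

Since $q_N\to\infty$, we can fix $N$ with $e^{q_N}>102\,C_4$ and $C_2N/4>C_3\log160$. Now let $\tau\to\infty$, so that $\eta\to0$ with $\eta n$ fixed. For large $\tau$, all constraints in Table 2 hold, yet (9) fails with probability greater than $\delta$. ∎
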